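# What refinement operators with bounded steps and finite redundancy must miss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niblett showed that Shapiro's refinement operator fails to generate a certain reduced Horn clause, and asked which restricted languages can be searched completely without redundancy. We consider all *economical* operators: those in which the refinements of each clause have boundedly many literals, and no chain of distinct clauses stays for ever in one equivalence class. They include Shapiro's operator and every locally finite proper operator.

For definite clauses over a finite vocabulary, ordered by subsumption, we show that a language closed under generalization has a complete economical operator exactly when its reduced clauses pass a simple syntactic test. We also measure the loss. Suppose the vocabulary is function-free, its largest arity is $r\ge2$, and $m$ predicates have that arity. Then every economical operator misses at least a proportion $(mr^r)^{-n-o(n)}$ of the reduced clauses with $n$ body literals, which amounts to $n^{(r-1-o(1))n}$ clauses. The constant $mr^r$ is best possible.

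## 1 Introduction

Shapiro's Model Inference System [17] looks for hypotheses by applying a refinement operator repeatedly to the empty clause. Its operator $\rho_0$ was meant to generate all clauses that are reduced in the sense of Plotkin [16]. Niblett [14] gave a reduced clause that $\rho_0$ does not generate. He suggested that redundant hypotheses are unavoidable in any top-down search, and left open which restrictions of the language allow a complete non-redundant operator. Van der Laag and Nienhuys-Cheng [8] also proved $\rho_0$ incomplete, and gave a complete operator for reduced clauses that may add many literals at once.

The strongest general result we know of is also due to van der Laag and Nienhuys-Cheng [9]. For unrestricted clauses, no locally finite proper operator leads from *every* clause to all of its specializations. Shapiro and Niblett ask for much less, namely that every clause be reachable from the empty clause. This is often called weak completeness [15, Chapter 17], and the theorem of [9] does not exclude it. The discussions of weak completeness in [15] and [1] concern operators that take minimal steps, or use a modified subsumption order.

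We extend Niblett's theorem, with its weak notion of completeness, from $\rho_0$ to all economical operators. We find the largest language closed under generalization for which such an operator can be complete, and so answer Niblett's question for these languages and operators. For function-free vocabularies with a predicate of arity at least two, we determine how many clauses with $n$ body literals must be missed, to within a factor $e^{o(n)}$.

### 1.1 Organization of this note

Sections 2 and 3 contain the background on subsumption and refinement. The incompleteness theorem is proved in Section 4. Section 5 gives a complete operator for the languages that escape it. Section 6 counts the missed clauses, and Section 7 lists what remains open.

## 2 Subsumption

Fix a finite vocabulary. The language $\mathcal L$ consists of the definite clauses and the empty clause $\square$. Clauses are sets of literals, and alphabetic variants are identified.

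We write $C\le D$, and call $C$ a *generalization* of $D$, if $C\theta\subseteq D$ for some substitution $\theta$. The clauses are *equivalent* if also $D\le C$; otherwise $C<D$. A clause is *reduced* if it is not equivalent to a proper subset of itself. Each clause $C$ is equivalent to a reduced subset $\mathrm{red}(C)$, and equivalent reduced clauses are variants [16].

The *size* of a clause is its number of symbol occurrences less its number of distinct variables. Deleting a literal lowers the size. The *depth* of a clause is the greatest nesting of function symbols in it, constants included. If $C\le D$, the depth of $C$ is at most that of $D$. Only finitely many clauses have a given depth and a given number of literals.

**Lemma 1** *If $C$ is reduced, $X\sigma\subseteq C$ and $C\le X$, then there is a $\theta$ with $C\theta\subseteq X$ and $L\theta\sigma=L$ for all $L\in C$.*

**Proof** Let $C\theta_0\subseteq X$. Since $C$ is reduced, $\theta_0\sigma$ permutes its literals, so some power $(\theta_0\sigma)^k$ with $k\ge1$ fixes them all. Take $\theta=(\theta_0\sigma)^{k-1}\theta_0$. ■

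A clause is *non-recursive* if its head predicate does not occur in its body. The next lemma is due to Gottlob [5].

**Lemma 2** *If $C$ implies a non-recursive definite clause $D$, then $C\le D$.*

**Proof** We may assume $C\ne\square$. Regard the variables of $D$ as new constants. Forward chaining with $C$ derives the head of $D$ from its body, so both clauses have the same head predicate $h$. The first application of $C$ uses only body atoms of $D$, so $h$ does not occur in the body of $C$. Hence every application uses only body atoms of $D$, including the one that derives its head. ■

## 3 Refinement operators

A *refinement operator* $\rho$ assigns to each clause $C$ a set $\rho(C)$ of clauses $D\ge C$. A *chain* is a sequence $\square=C_0,C_1,\dots$ with $C_{i+1}\in\rho(C_i)$. The operator *generates* the clauses on its chains, and *misses* a clause if it generates no equivalent one. It is *complete* for a set of clauses if it misses none of them. It is *locally finite* if each $\rho(C)$ is finite, and *proper* if $C<D$ whenever $D\in\rho(C)$.

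**Definition 1** *An operator $\rho$ is* economical *if*

- (E1) *for each $C$ there is a bound, which may depend on $C$, on the number of literals of the clauses in $\rho(C)$; and*
- (E2) *there is no infinite chain of distinct clauses, all but finitely many of which are equivalent.*

Every locally finite proper operator is economical. So is $\rho_0$, which adds at most one literal and refines only reduced clauses, although it need not be locally finite. Either condition alone is compatible with completeness. Niblett's complete operator $\rho_1$ satisfies (E1), and the operator that refines $\square$ directly to all other reduced clauses satisfies (E2).

Shapiro and Niblett also require operators to be effective and to increase size. Our negative results need neither assumption, and the operators we construct satisfy both.

They also allow a step from $C$ to $D$ when $C$ merely implies $D$. By Lemma 2, a chain leading to a non-recursive clause, or to a logically equivalent one, uses only subsumption steps. Our negative results therefore hold for such operators too, whenever the missed clauses are non-recursive.

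**Lemma 3** *Let $\rho$ be economical, and let $\mathcal F$ be a union of finitely many equivalence classes with $\square\in\mathcal F$. There is a $k$ such that, on any chain that leaves $\mathcal F$, the first clause outside $\mathcal F$ has at most $k$ body literals.*

**Proof** Consider the tree of finite chains that lie in $\mathcal F$ and repeat no clause. Depth is bounded on $\mathcal F$, so the tree is finitely branching by (E1). An infinite branch would eventually stay in one class, contrary to (E2). By König's lemma the tree is finite. Repetitions can be cut out of a chain, so only finitely many clauses end a chain lying in $\mathcal F$. Apply (E1) to each of them. ■

## 4 Incompleteness of economical operators

A variable is *anonymous* in a clause if it occurs there exactly once. A predicate or function symbol is *wide* if its arity is at least two.

**Definition 2** *A clause $C$ is* plain *if, for every occurrence of a wide symbol in its body,*

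- (P1) *at most one of the arguments is not an anonymous variable; and*
- (P2) *any subterm of the arguments that occurs more than once in $C$ is a variable, and occurs exactly twice.*

*We write $\mathcal P$ for the set of clauses $C$ such that $\mathrm{red}(C)$ is plain.*

Every clause without wide symbols is plain, and so is $h(x,y)\leftarrow p(x,u)\wedge p(v,y)$. The clauses $h(x,y)\leftarrow p(x,y)$ and $a\leftarrow p(x,x)$ are not plain, and neither is Niblett's counterexample. Condition (P1) has the following consequence.

$(*)$ In each body literal, all occurrences of function symbols and of non-anonymous variables lie on one branch of the syntax tree.

Two distinct body literals are *twins* if one results from the other by replacing a single argument of one occurrence of a wide symbol. A substitution sends twins either to twins or to the same literal.

**Lemma 4** *A reduced plain clause has no twins. Its number of literals is bounded by a computable function of its depth.*

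**Proof** Suppose two twins differ in the $i$th argument of a wide symbol. Any other argument of that symbol occurs in both, so it is not an anonymous variable. By (P1) both $i$th arguments are anonymous variables. Substituting one for the other shows that the clause is not reduced.

For the bound, group together the body literals that contain a given non-anonymous variable, and put each remaining body literal in a group of its own. The groups are disjoint by $(*)$. As the clause is reduced, no two literals of a group differ only in the names of anonymous variables. This bounds the size of a group in terms of the depth.

The number of groups sharing a variable with the head is at most the number of head variables, which is also bounded in terms of the depth. Every other group shares no variable with the rest of the clause, so no two such groups are variants. This bounds their number. ■

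The next lemma replaces a direct connection in a clause by a detour through twins. For one binary predicate it produces the zigzags familiar from the homomorphism order of oriented paths [13, 7].

**Lemma 5** *If $C$ is reduced and not plain, then some reduced clause strictly more general than $C$ has twins, and so is not plain.*

**Proof** We construct $X<C$ such that $X\le S$ implies $C\le S$ for every clause $S$ without twins. Then $\mathrm{red}(X)$ must have twins.

*Case 1: (P1) fails.* Write the offending literal as $L=L[s,t]$, where $s$ and $t$ are arguments of one occurrence of a wide symbol and neither is an anonymous variable. With new variables $x,y$, let
$$X=(C\setminus\{L\})\cup\{L[s,y],\ L[x,y],\ L[x,t]\}.$$
Then $X\sigma=C$ for $\sigma=\{s/x,t/y\}$. If $X\tau\subseteq S$ and $S$ has no twins, the three new literals have the same image. Thus $x\tau=s\tau$ and $y\tau=t\tau$, and $C\tau\subseteq S$.

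Suppose $C\le X$, and take $\theta$ from Lemma 1. It fixes every literal except $L$, and sends $L$ to one of the new literals. So $s\theta=x$ or $t\theta=y$; say the former. Then $s$ is a variable, and it has a second occurrence in $C$. That occurrence is not in another literal, since these are fixed. It is not in $L$, since $x$ occurs only once in $L\theta$. This is a contradiction.

*Case 2: (P1) holds throughout $C$, but (P2) fails.* Let $s$ be an offending subterm, in the body literal $L=L[s]$. By $(*)$ it occurs only once in $L$, so it also occurs in another literal $M$, possibly the head. Obtain $M'$ by replacing one occurrence of $s$ in $M$ by a new variable $y$, and let
$$X=(C\setminus\{M\})\cup\{M',\ L[y]\}.$$
Then $X\sigma=C$ for $\sigma=\{s/y\}$. The literals $L[s]$ and $L[y]$ are twins. So if $X\tau\subseteq S$ and $S$ has no twins, then $y\tau=s\tau$ and $C\tau\subseteq S$.

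Suppose $C\le X$, and take $\theta$ from Lemma 1. Then $M\theta=M'$, and $\theta$ fixes every literal other than $L$ and $M$. Hence $s$ is a variable and $s\theta=y$. Since (P2) fails for $s$, it has a third occurrence, which lies outside $L$. That occurrence is unchanged in $X$, so $s\theta=s$, a contradiction. ■

**Theorem 1** *Let $C$ be a reduced clause that is not plain. Every economical operator misses infinitely many pairwise inequivalent generalizations of $C$.*

**Proof** Let $\mathcal F$ be the set of generalizations of $C$ that lie in $\mathcal P$. Their depth is bounded, so by Lemma 4 they form finitely many classes. Take $k$ from Lemma 3, increased if necessary to the number of body literals of $C$.

Let $\mathcal E$ be the set of generalizations of $C$ outside $\mathcal P$ that have at most $k$ body literals. It is finite and contains $C$, so it has a member $E$ that is minimal under $<$. Starting from $\mathrm{red}(E)$, Lemma 5 gives clauses $E>E_1>E_2>\cdots$ outside $\mathcal P$.

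Suppose a chain ends in a clause equivalent to some $E_i$. The first clause of this chain outside $\mathcal F$ belongs to $\mathcal E$. It also generalizes $E_i$, and so is strictly more general than $E$. This contradicts the choice of $E$. ■

## 5 A complete operator for plain clauses

We now show that Theorem 1 fails for every reduced plain clause.

**Lemma 6** *$\mathcal P$ is closed under generalization.*

**Proof** Let $C$ be reduced and plain. By Lemma 5 it suffices to show that a clause $X$ with twins and with $X\theta\subseteq C$ cannot be reduced. By Lemma 4, $\theta$ sends a pair of twins to a single body literal $L$, which contains a wide symbol. So $L$ has at least two preimages in $X$.

By $(*)$, $L$ has at most one occurrence of a non-anonymous variable. If there is one, call it $x$. It lies below the outermost wide symbol of $L$, so by (P2) it has exactly one further occurrence, in a literal $M\ne L$.

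Every term in $L$ other than $x$ occurs just once in $C$. For terms below the outermost wide symbol this follows from (P2). Any other term contains that symbol, and hence contains an anonymous variable. If $M$ is a body literal, the same holds for the terms in $M$. Indeed, a non-variable term in $M$ contains $x$ by $(*)$, so a second occurrence of it would lie in $L$, which we have just excluded.

Now let $y$ be a variable in a preimage of $L$. It can occur in $X$ only in preimages of $L$, at the position of $y\theta$, or, if $y\theta=x$, in preimages of $M$ at the position of $x$. If $M$ is a body literal, the same holds with $L$ and $M$ exchanged.

By $(*)$, the function symbols of each preimage of $L$ occupy an initial part of one fixed branch. Call a preimage $L^*$ *full* if no preimage has more occurrences of function symbols. Given a full $L^*$, send each variable in a preimage of $L$ to the term at the same position in $L^*$. This substitution is well defined and maps all preimages of $L$ to $L^*$. We call it *folding onto* $L^*$.

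If the preimages of $L$ share no variable with the rest of $X$, folding maps $X$ into a proper subset of itself. Otherwise some variable $x_0$ with $x_0\theta=x$ occurs in a preimage $L^*$ of $L$ and in a preimage $M^*$ of $M$. Since $x$ ends the branch, $L^*$ is full.

If $M$ is the head, then $x_0$ is the only shared variable, and folding onto $L^*$ fixes it. If $M$ is a body literal, then $M^*$ is also full, and we fold onto $L^*$ and $M^*$ simultaneously. The two foldings agree on their common variables, since both send them to $x_0$. In either case $X$ is mapped into a proper subset of itself. ■

**Theorem 2** *There is a computable, locally finite, proper, size-increasing operator that generates exactly the reduced plain clauses, each by exactly one chain.*

**Proof** We reverse the elementary steps of Niblett's $\rho_1$ and then reduce. For a reduced plain $C\ne\square$, obtain $C^-$ by the first of these rules that applies, making choices in a fixed computable way.

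1. Replace one occurrence of a repeated variable by a new variable.
2. Replace one occurrence of a term $f(x_1,\dots,x_j)$, with $j\ge0$ and variable arguments, by a new variable.
3. Delete a body literal, or the head if the body is empty.

Then $C^-\le C$, the size falls by one, and the depth falls by at most one. Call $\mathrm{red}(C^-)$ the *parent* of $C$. It is plain by Lemma 6. It is reduced and has smaller size than $C$, so it is strictly more general.

Let $\rho(D)$ consist of the reduced plain clauses with parent $D$. Their depth exceeds that of $D$ by at most one, so $\rho(D)$ is finite and computable by Lemma 4. Taking parents repeatedly from $C$ gives the unique chain to $C$. ■

**Corollary 1** *A language $\mathcal H\subseteq\mathcal L$ that is closed under generalization has a complete economical operator if and only if $\mathcal H\subseteq\mathcal P$. In particular, $\mathcal L$ has one if and only if no atom contains a wide symbol.*

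**Proof** The first statement follows from Theorems 1 and 2; note that a chain to a member of $\mathcal H$ stays in $\mathcal H$. If no atom contains a wide symbol, every clause is plain. Otherwise take an atom with a wide symbol and replace all arguments of that symbol by the same variable. A clause with this atom as its only body literal is reduced and not plain. ■

## 6 How many clauses are missed

In this section the vocabulary has no function symbols other than constants. Its largest arity is $r\ge2$, and $m$ predicates have arity $r$. Let $N_n$ be the number of reduced clauses with $n$ body literals, and let $M_n(\rho)$ be the number of these that $\rho$ misses. Put
$$\Phi_n=\left(\frac{n^{r-1}}{e^{r-1}(\ln n)^r}\right)^{n}.$$

**Theorem 3** *For such a vocabulary:*

- (a) $N_n=(mr^r)^n\,\Phi_n\,e^{o(n)}$.
- (b) *Every economical operator $\rho$ has $M_n(\rho)\ge\Phi_n\,e^{-o(n)}$, where the error term may depend on $\rho$.*
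- (c) *Some computable, locally finite, proper, size-increasing operator $\rho$ that generates only reduced clauses has $M_n(\rho)\le\Phi_n\,e^{o(n)}$.*

So every economical operator misses $N_n^{1-o(1)}$ of the $N_n$ clauses, and the least possible proportion of missed clauses is $(mr^r)^{-n+o(n)}$. Part (a) is the analogue for reduced clauses of Lupanov's estimate for graphs with $n$ edges [10]; see [3] for a related count by Bell numbers.

### 6.1 Lower bounds

We build clauses in which a small part of the body holds all the other variables in place. Fix an $r$-ary predicate $p$, and let $u=\lfloor n/\ln^3n\rfloor$ and $v=\lfloor n/\ln n\rfloor$, with $n$ large. Fix a head $H$ whose arguments are distinct variables, used nowhere else.

A *frame* is a set $G$ of $O(u\ln n)$ constant-free $r$-ary atoms, with $ru$ distinct variables $a_{i,t}$ ($1\le i\le r$, $1\le t\le u$) marked as *anchors*. We require that no variable shares atoms of $G$ with both $a_{i,t}$ and $a_{i,t'}$ when $t\ne t'$.

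An *$i$-context* is a $p$-atom with a hole in position $i$ and an anchor $a_{j,t_j}$ in each position $j\ne i$, where the $t_j$ are distinct. An *extension* of $G$ is a clause with head $H$ whose body is formed as follows.

1. Take the atoms of $G$.
2. For each $i$, choose $v$ different two-element sets of $i$-contexts. For each set take a new variable, and add the two *naming atoms* obtained by putting it in the holes. Let $V_i$ be the set of these $v$ variables.
3. Add $n'=n-|G|-2rv$ further atoms, with all arguments in $V_1\cup\dots\cup V_r$.

The extension is *partite* if each further atom has the form $p(x_1,\dots,x_r)$ with $x_i\in V_i$. It is *simple* if each further atom has $r$ distinct variables and no two have the same set of variables.

**Lemma 7** *If $C$ is an extension of $G$, $C\theta\subseteq C$, and $\theta$ fixes the variables of $G$, then $\theta$ fixes all variables of $C$. Up to variants, $G$ has at least $\Phi_ne^{-o(n)}$ partite extensions and at least $(mr^r)^n\Phi_ne^{-o(n)}$ simple extensions.*

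**Proof** The head is necessarily fixed. Let $x\in V_i$. Putting $x\theta$ into the two contexts of $x$ gives two body atoms of $C$. If $x\theta$ were a variable of $G$, both would belong to $G$. The contexts differ in some position, so this contradicts the condition on frames. Hence they are the naming atoms of $x\theta$, and $x\theta=x$.

There are $c=u(u-1)\cdots(u-r+2)$ contexts for each $i$, and $\ln c=(r-1)\ln n+O(\ln\ln n)$. The logarithm of the number of choices in step 2 is therefore
$$r\ln\binom{\binom c2}{v}=rv\big((2r-3)\ln n+O(\ln\ln n)\big)=r(2r-3)n+o(n).$$
For partite extensions, the logarithm of the number of choices in step 3 is
$$\ln\binom{v^r}{n'}=n\big((r-1)\ln n-r\ln\ln n+1\big)-2r(r-1)n+o(n),$$
since $|G|\ln n=o(n)$. The sum of the two is $\ln\Phi_n+o(n)$. For simple extensions, the number of choices in step 3 is
$$\binom{\binom{rv}{r}}{n'}(m\,r!)^{n'}=\binom{v^r}{n'}(mr^r)^ne^{o(n)}.$$

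All the choices can be recovered from a variant of the extension once the variables of $G$ have been located in it. So each clause is counted at most $(rn+r)^{r|G|}=e^{o(n)}$ times. ■

**Proof of the lower bound in Theorem 3(a)** Take a cycle on $6ru+1$ variables. For each edge $\{y,z\}$, put $p(y,z,\dots,z)$ and $p(z,y,\dots,y)$ into $G$. Choose the anchors at mutual distance at least three. This gives a frame.

In a simple extension $C$, the atoms $p(y,z,\dots,z)$ and $p(z,y,\dots,y)$ are both in the body only when $\{y,z\}$ is an edge. So any $\theta$ with $C\theta\subseteq C$ induces an endomorphism of the cycle, which is an automorphism because the cycle is odd. Some power of $\theta$ then fixes the variables of $G$, and by Lemma 7 it fixes all variables. Thus $\theta$ is injective on literals, and $C$ is reduced. The bound follows from Lemma 7. ■

**Proof of Theorem 3(b)** A word over $\{+,-\}$ describes a *path* of $p$-atoms through distinct variables $z_0,z_1,\dots$. Its $i$th atom is $p(z_{i-1},z_i,\dots)$ if the $i$th letter is $+$, and $p(z_i,z_{i-1},\dots)$ otherwise. The remaining arguments are new variables.

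Let $Q_1$ and $Q_2$ be the paths $+$ and $++$. Let $\mathcal F$ consist of the classes of
$$\square,\qquad H\leftarrow{},\qquad H\leftarrow Q_1,\qquad H\leftarrow Q_2,$$
and take $k\ge1$ from Lemma 3.

Put $Z_j=(+-)^j+$ and $\ell=\lceil\log_2u\rceil$. Choose distinct words $c_1,\dots,c_u$, each a product of $\ell$ blocks $Z_kZ_{k+1}$ or $Z_{k+1}Z_k$. Let $G$ be the union of $u$ variable-disjoint paths, called *rows*, where row $t$ has the word
$$Z_0\,c_t\,Z_{2k}\,c_t\,Z_0 .$$
The middle letter of this word is $+$. Let its atom be $p(a_{1,t},\dots,a_{r,t})$. Then $G$ is a frame. By Lemma 7 it suffices to show that every partite extension $C$ of $G$ is reduced and is missed.

*$C$ is reduced.* We use the standard level argument for oriented paths [6]. Form a digraph with an arc from the first to the second argument of each body atom. Give a vertex on a row a *level*, equal to the number of letters $+$ before it less the number of letters $-$. Give $V_1$ and $V_2$ the levels $2\ell+1$ and $2\ell+2$, which are those of $a_{1,t}$ and $a_{2,t}$. Every arc raises the level by one. The lowest level, $0$, occurs only at the starts of rows, and the highest, $4\ell+3$, only at their ends.

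All rows have the same number $2s+1$ of arcs. The first $s$ arcs of row $t$ meet the rest of the digraph only in $a_{1,t}$, and the last $s$ only in $a_{2,t}$.

Let $C\theta\subseteq C$. The image of row $t$ is a walk with the same word. It climbs $4\ell+3$ levels, so it runs from the start of some row $t'$ to the end of some row $t''$. It needs at least $s$ steps to reach $a_{1,t'}$, at least one more to reach $a_{2,t''}$, and at least $s$ more to finish. So it follows both half-rows without turning back. Comparing words gives $t'=t''=t$.

Thus $\theta$ fixes the first two arguments of every atom of $G$. No other body atom has the same first two arguments, because the anchors of a context come from different rows. So $\theta$ fixes the variables of $G$, and by Lemma 7 it fixes all variables of $C$.

*$C$ is missed.* Call a variable a *junction* if it occurs in two different argument positions in the body of $C$. The junctions are exactly the points where consecutive factors $Z_j$ of a row meet, and their positions are 1 and 2. Connect two atoms when they share a variable. Junctions are more than $k$ steps from each other and from the anchors. Hence a connected set of at most $k$ body atoms that contains a junction lies in the two factors meeting there. It subsumes $Q_2$, by sending each factor to one atom.

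Let $E\ne\square$ have at most $k$ body literals, with $E\theta\subseteq C$. Its head is a variant of $H$ and shares no variable with its body. Consider a connected component $B$ of that body. If no variable of $B$ occurs in two different positions, $B$ is equivalent to $Q_1$. Otherwise such a variable is sent to a junction, and $Q_2\le B\le B\theta\le Q_2$. It follows that $E\in\mathcal F$.

Since $C$ is reduced and $n>2$, it is not in $\mathcal F$. On a chain to a clause equivalent to $C$, the first clause outside $\mathcal F$ would be a generalization of $C$ with at most $k$ body literals. We have shown that there is no such clause. ■

If the vocabulary has a second predicate, we may use it for $H$. The missed clauses are then non-recursive, so (b) also holds for operators with implication steps.

### 6.2 Upper bounds

A *template* $T$ is a finite set of $r$-ary atoms whose arguments are variables, called *colours*. A clause *fits* $T$ if some map from variables and constants to colours sends all its $r$-ary body atoms into $T$.

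For a probability distribution $w$ on the colours and an atom $A=p(c_1,\dots,c_r)$, put $w(A)=\prod_iw(c_i)$. The *Lagrangian* of $T$ is $\lambda(T)=\max_w\sum_{A\in T}w(A)$.

**Lemma 8** *Let $T$ have at most $\log_2n$ colours, and let $\Lambda=\max(\lambda(T),r^{-r})$. At most $(\Lambda r^r)^n\Phi_ne^{o(n)}$ clauses with $n$ body literals fit $T$, uniformly in $T$.*

**Proof** The letter $K$ denotes constants that depend only on the vocabulary. Let $b(s)$ be the number of partitions of an $s$-element set. We use the estimate [2, Chapter 6]
$$\ln b(s)=s(\ln s-\ln\ln s-1+o(1)).\tag{1}$$
Put $W_n=b(rn)/n!$. By (1), $W_n=r^{rn}\Phi_ne^{o(n)}$.

The numbers $b(s)$ are the moments of a Poisson distribution, so they are log-convex. Hence $b(s)/b(s-1)\ge b(s)^{1/s}\ge s/(K\ln(s+1))$. Since $s!/(s-i)!\ge(s/e)^i$, we obtain
$$b(s-i)\le b(s)\big(K\ln(s+1)/s\big)^i\qquad(s\ge1,\ 0\le i\le s).\tag{2}$$

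We also need the fact that a permutation $\gamma$ of $s$ points with $s-i$ cycles preserves at most $4^ib(s-i)$ partitions. To see this, note that the orbits of $\gamma$ on the blocks induce a partition of its cycles. Choose a block $B$ in each orbit. For each cycle, record the length of its orbit of blocks, and the least $j\ge0$ such that $\gamma^jB$ contains the least point of the cycle. These data determine the partition. A cycle of length $d$ has at most $d^2\le4^{d-1}$ possible records, which proves the fact.

We first count, up to variants, the sets of $\nu$ constant-free $r$-ary atoms that map into $T$, where $1\le\nu\le n$. Fix the number $\nu_A$ of atoms sent to each $A\in T$. There are at most $(n+1)^{|T|}=e^{o(n)}$ ways to do so. Discard the unused atoms and colours of $T$.

Let $\mu(c,A)$ be the number of occurrences of colour $c$ in $A$. There are $s_c=\sum_A\mu(c,A)\nu_A$ argument places of colour $c$. Once the atoms over each $A$ have been listed, the set is described by one partition of these places for each colour. Descriptions in the same orbit of the product of the symmetric groups $S_{\nu_A}$ give variants.

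Consider a group element with $\nu_A-j_A$ cycles in the factor belonging to $A$. It has $s_c-\sum_A\mu(c,A)j_A$ cycles on the places of colour $c$. Also $s_c\ge\nu_A$ whenever $c$ occurs in $A$. By (2) and the fact above, it fixes at most
$$\prod_cb(s_c)\prod_A(K\ln n/\nu_A)^{rj_A}$$
descriptions. The number of permutations of $d$ points with $d-j$ cycles is the $j$th elementary symmetric function of $1,\dots,d-1$, which is at most $d^{2j}/j!$. As $r\ge2$, Burnside's lemma bounds the number of orbits by
$$\frac{\prod_cb(s_c)}{\prod_A\nu_A!}\,\exp\big(|T|(K\ln n)^r\big).$$
The exponential factor is $e^{o(n)}$.

Uniformly for $s\le rn$ we have
$$\ln b(s)=s(\ln s-\ln\ln n-1+o(1))+O(n/\ln^2n).$$
This follows from (1) when $s\ge n/\ln^3n$, and from $b(s)\le s^s$ otherwise. Put $w(c)=s_c/(r\nu)$. There are at most $\log_2n$ colours, so
$$\frac{\prod_cb(s_c)}{\prod_A\nu_A!}=e^{o(n)}\,W_\nu\;\nu!\prod_A\frac{w(A)^{\nu_A}}{\nu_A!}\le e^{o(n)}\,W_\nu\Lambda^\nu$$
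by the multinomial theorem. Thus there are at most $\Lambda^\nu W_\nu e^{o(n)}$ such sets. This also holds for $\nu=0$.

A clause with $n$ body literals has at most $r(n+1)$ distinct arguments. Choosing its head, and deciding which arguments are which constants, costs a polynomial factor. If $t$ body atoms have arity less than $r$, they can be chosen in at most $(Kn^{r-1})^t/t!$ ways. By (2), $W_{n-t}\le W_n(K\ln^rn/n^{r-1})^t$. Since $\Lambda\ge r^{-r}$, the total is at most
$$e^{o(n)}\Lambda^nW_n\sum_t\frac{(K\ln^rn)^t}{t!}=\Lambda^nW_ne^{o(n)}.\qquad■$$

Every clause fits the template with one colour and $m$ atoms, whose Lagrangian is $m$. This completes the proof of Theorem 3(a).

For (c) we use walks in sets of $r$-ary atoms. A *step* of type $(p,i,j)$, where $p$ is any $r$-ary predicate and $i\ne j$, leads from the $i$th to the $j$th argument of a $p$-atom. Its *displacement* is $\varepsilon_{p,j}-\varepsilon_{p,i}$, where the $\varepsilon_{p,i}$ are the unit vectors of $\mathbb Z^{mr}$. The *type* of a walk is the sequence of the types of its steps. Let $\Pi$ be the finite set of types of length at most three whose total displacement is not zero.

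**Lemma 9** *If no closed walk in $T$ has its type in $\Pi$, then $\lambda(T)\le r^{-r}$.*

**Proof** No atom repeats a colour, since that would give a closed walk of length one. We begin with the weight-shifting argument of Motzkin and Straus [11] and Frankl and Rödl [4]. Take an optimal $w$ with smallest support $S$, and discard the atoms that have a colour outside $S$. Any two colours of $S$ then occur in a common atom. Otherwise the objective would be affine as weight is shifted between them, and one of the weights could be made zero without loss.

We may assume that some atom $p(x_1,\dots,x_r)$ remains. Suppose $S$ has a further colour $y$, and let $\delta_i$ be the displacement of a step from $x_i$ to $y$. The closed walks $x_1,x_i,y,x_1$ have displacement zero, so $\tau=\delta_i+\varepsilon_{p,i}$ does not depend on $i$. Since
$$2=\|\delta_i\|^2=\|\tau\|^2-2\tau_{p,i}+1,$$
the $r$ integers $\tau_{p,i}$ are equal. Their sum is 1, because the $p$-coordinates of any displacement sum to zero. This is impossible for $r\ge2$.

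So $S=\{x_1,\dots,x_r\}$. Closed walks of length two have displacement zero, so every remaining atom has predicate $p$ and has each $x_i$ in position $i$. There is therefore only one atom, and $\lambda(T)=\prod_iw(x_i)\le r^{-r}$. ■

**Proof of Theorem 3(c)** For a predicate $h$, a type $\pi\in\Pi$ and $j\ge0$, form a clause as follows. Its body has one atom for each step of a walk through distinct variables, whose type is $\pi$ repeated $4^j$ times. Its head has predicate $h$. All other arguments, including those of the head, are anonymous. Let $R_{h,\pi,j}$ be the reduced form of this clause. It subsumes every clause with head predicate $h$ whose body contains a walk of type $\pi^{4^j}$.

The body of $R_{h,\pi,j}$ is both a subset and an image of the original path, so it is a subpath, say with $t$ atoms. We can assign vectors to its variables so that the displacement of each step is the difference of the vectors at its ends. Any two of these vectors differ by at most $t$ in each coordinate. The subpath contains a walk of type $\pi^{4^j}$, whose displacement has a coordinate of absolute value at least $4^j$. Therefore
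$$4^j\le t\le3\cdot4^j,\qquad \mathit{size}(R_{h,\pi,j})=2t.$$

Let $q_j$ be the number of sets of prefixes of the words $\pi^{4^j}$, $\pi\in\Pi$. For large $n$, let $j(n)$ be the greatest $j$ with $q_j\le\log_2n$ and $6\cdot4^j\le n$. This function is computable, non-decreasing and unbounded. Let $\rho$ have exactly the following steps:

1. from $\square$ to each $R_{h,\pi,0}$;
2. from $R_{h,\pi,j}$ to $R_{h,\pi,j+1}$;
3. from $R_{h,\pi,j}$ to each reduced clause that it subsumes and that has $n$ body literals with $j(n)=j$.

This operator is computable and locally finite, and it generates only reduced clauses. It increases size, since a clause with $n$ body literals has size at least $n+1$. Hence it is proper.

Fix a large $n$ and put $j=j(n)$. A missed reduced clause with $n$ body literals has no walk of type $\pi^{4^j}$ for any $\pi\in\Pi$. We colour its variables and constants in the manner used to construct homomorphism duals [12]. The colour of $x$ is the set of those prefixes of the words $\pi^{4^j}$ that are types of walks ending at $x$. Let $T$ consist of the coloured images of the $r$-ary body atoms of all these missed clauses.

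Every colour of $T$ contains the empty prefix, and none contains a whole word $\pi^{4^j}$. Each atom of $T$ is the image of an atom of one of the clauses. So, by induction on length, a walk in $T$ whose type is one of the prefixes ends at a colour containing that prefix. Thus $T$ has no walk of type $\pi^{4^j}$, and hence no closed walk of type $\pi$, for any $\pi\in\Pi$.

By Lemma 9, $\lambda(T)\le r^{-r}$. All the missed clauses fit $T$, which has at most $q_j\le\log_2n$ colours. Lemma 8 now gives $M_n(\rho)\le\Phi_ne^{o(n)}$. ■

## 7 Conclusion

The incompleteness of $\rho_0$ does not depend on its particular rules. If a language is closed under generalization and contains one reduced clause that is not plain, a complete operator must either give some clause arbitrarily long refinements or generate an unending chain of equivalent clauses. For the function-free vocabularies of Section 6, an operator that avoids both can miss an exponentially small proportion of the reduced clauses, but it always misses superexponentially many.

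Corollary 1 does not classify languages that are not closed under generalization, such as the $ij$-determinate clauses discussed by Niblett. The operator of Theorem 3(c) shows that the bound is exact, but its branching is too large for practical use. We have not determined whether $\rho_0$ itself attains the optimal rate.

## References

[1] L. Badea and M. Stanciu. Refinement operators can be (weakly) perfect. In *Proceedings of ILP-99*. Springer, 1999.

[2] N.G. de Bruijn. *Asymptotic Methods in Analysis*. North-Holland, 1958.

[3] P. Cameron, T. Prellberg and D. Stark. Asymptotic enumeration of 2-covers and line graphs. *Discrete Mathematics*, 310, 2010.

[4] P. Frankl and V. Rödl. Hypergraphs do not jump. *Combinatorica*, 4:149–159, 1984.

[5] G. Gottlob. Subsumption and implication. *Information Processing Letters*, 24:109–111, 1987.

[6] P. Hell and J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.

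[7] J. Hubička, J. Nešetřil, P. Oviedo and O. Serra. On the homomorphism order of oriented paths and trees. arXiv:2201.09365, 2022.

[8] P.R.J. van der Laag and S.-H. Nienhuys-Cheng. Subsumption and refinement in model inference. Report EUR-FEW-CS-92-07, Erasmus University Rotterdam, 1992. Also in *Proceedings of ECML-93*.

[9] P.R.J. van der Laag and S.-H. Nienhuys-Cheng. Existence and nonexistence of complete refinement operators. In *Proceedings of ECML-94*. Springer, 1994.

[10] O.B. Lupanov. On asymptotic estimates of the number of graphs and networks with $n$ edges (in Russian). *Problemy Kibernetiki*, 4, 1960.

[11] T.S. Motzkin and E.G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[12] J. Nešetřil and C. Tardif. Short answers to exponentially long questions: extremal aspects of homomorphism duality. *SIAM Journal on Discrete Mathematics*, 19, 2005.

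[13] J. Nešetřil and X. Zhu. Path homomorphisms. *Mathematical Proceedings of the Cambridge Philosophical Society*, 120:207–220, 1996.

[14] T. Niblett. A note on refinement operators. In *Proceedings of ECML-93*. Springer, 1993.

[15] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*. LNAI 1228. Springer, 1997.

[16] G.D. Plotkin. A note on inductive generalisation. In *Machine Intelligence 5*, pages 153–163, 1970.

[17] E.Y. Shapiro. Inductive inference of theories from facts. Technical Report 192, Department of Computer Science, Yale University, 1981.
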